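# Exponential Depth Bounds for Input Convex ReLU Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sum of ReLUs is convex, and stacking such sums with nonnegative weights gives the input convex networks. We lower bound the depth these networks need for uniform approximation on the unit ball, with no limit on their width or on the size of their weights. For $x,y\in\mathbb R^d$ and $d\ge2$, the function $\max(|x|_1,|y|_1)/\sqrt d$, which an ordinary ReLU network computes with $4d+2$ nodes, needs $\Theta(2^d)$ convex layers at error $1/(1500d)$. For the maximum of two Euclidean norms and error $\varepsilon<1/d$, the depth needed is $(\Theta(1)/(d\varepsilon))^{(d-1)/2}$. In contrast, every sufficiently smooth strongly convex function has optimal error $\Theta(1/n^2)$ with $n$ nodes, attained at a depth which depends only on the function.**

## I. INTRODUCTION

Bailey and Telgarsky [1] study a sum of $n$ ReLUs as the unit from which deep networks are assembled. They prove an error bound $\Omega(1/n^2)$ for strongly convex functions by counting affine pieces, and a bound $O(1/\sqrt n)$ for functions such as the Euclidean norm by sampling. They ask for matching bounds and for the dependence on the dimension. As written, their layer has no output weights, so it is convex. The standard way to stack such layers while keeping convexity is the input convex network [2], which is used in control [3] and optimal transport [4]. These networks approximate every convex Lipschitz function, but the usual construction spends a whole layer on each affine piece [3] (see [5] for recent rates). Without the sign constraint, one hidden layer suffices for approximation and two suffice to simulate any ReLU network exactly [6]. This raises the question of how much the constraint costs, and whether width can pay for it.

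For exact representation, the constraint can force a larger architecture [7], and no fixed depth suffices [8] [9]. The closest result to ours is that of Bakaev et al. [9], who give a network with two hidden layers and $O(k^2)$ nodes which no input convex network of depth $k$ computes exactly. Depth bounds for approximating simplices appear in [10], in a stronger model where logarithmic depth suffices. Extension complexity gives exponential size bounds for functions such as maximum weight matching [11], but it says nothing about functions whose epigraph is described by a small linear program.

In this paper, we show that the cost is exponential, already for the maximum of two single layers. This reduces the $O(k^2)$ nodes of [9] to $O(\log k)$, and the separation survives an error of order $1/d$. It holds at every width and for every convex nondecreasing scalar activation. To our knowledge, no separation between input convex and ordinary networks that is exponential in the dimension was known, in depth or in size. For the maximum of two Euclidean norms and $\varepsilon<1/d$, a sampling argument matches our lower bound in both $d$ and $\varepsilon$.

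We then turn to strongly convex functions in a fixed dimension $d\ge2$. Even with a bounded condition number, they can require $\varepsilon^{-(d-1)/2}$ layers up to logarithms, while $O(\varepsilon^{-d/2})$ layers of width one suffice. For each fixed, sufficiently smooth such function, however, the depth stays bounded as $\varepsilon\to0$, and the rate $1/n^2$ of [1] is exact.

## II. SETTING

We work on the closed unit ball $B$ of $\mathbb R^d$, or of $\mathbb R^d\times\mathbb R^d$ when the input is a pair, with $\|f-g\|=\sup_B|f-g|$. We write $|x|$ for the Euclidean norm. In a *convex network*, each node has the form

$$z=ReLU\Big(\sum_j c_jz_j+\langle v,x\rangle+b\Big),\qquad c_j\ge0,$$

where the $z_j$ are nodes of earlier layers and $v,b$ are arbitrary. The output has the same form without the $ReLU$. Let $\mathcal N_L$ be the set of functions computed with at most $L$ hidden layers and any number of nodes. Let $L(f,\varepsilon)$ be the least $L$ such that $\|f-g\|\le\varepsilon$ for some $g\in\mathcal N_L$.

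The set $\mathcal N_L$ is a convex cone. Each of its members is the sum of a member of $\mathcal N_{L-1}$ and of functions $\max(h,0)$ with $h\in\mathcal N_{L-1}$. For affine $\ell$, forming $\max(h,\ell)=\ell+ReLU(h-\ell)$ costs one layer.

On a bounded interval, any convex nondecreasing activation $\mathbb R\to\mathbb R$ is a uniform limit of constants plus nonnegative combinations of shifted ReLUs. So a network using such activations, with error less than $\varepsilon$, also has at least $L(f,\varepsilon)$ layers.

For continuous piecewise affine $g$, the *tangent* $T_pg$ is the affine function which agrees with $g$ near $p+(s,s^2,s^3,\dots)$ for all small $s>0$. It is well defined because this curve meets each hyperplane finitely often. The tangent is linear in $g$, and $T_p\max(h,0)$ is either $T_ph$ or the zero function. For convex $g$, the *gap* $G_p=g-T_pg$ is nonnegative, vanishes at $p$, and satisfies

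$$G_p(z)\le G_p(z)+G_p(2p-z)=g(z)+g(2p-z)-2g(p).\tag{1}$$

Let $P$ be a finite set of points. A *gap functional* with base $P$ is a map $g\mapsto\sum_{p\in P}\int G_p\,d\nu_p$, where the $\nu_p$ are finite positive measures of compact support. A *test* with base $P$ is a linear function of the differences $T_pg-T_qg$, for $p,q\in P$, minus a gap functional with base $P$. Both are linear in $g$ and vanish on affine functions.

## III. AFFINE PIECE PEELING LOWER BOUND

The exact lower bounds of [9] rest on two facts about the polytope of affine pieces of a network. A ReLU adds only one vertex to it, and a polytope with enough triangles is not a sum of simpler ones [12] (see also [8]). An approximating network, however, may have a very different polytope. We replace these facts by an inequality which is linear in the network, so that it tolerates errors and is unaffected by width.

**Lemma III.1.** *Let $(\varphi_e)_{e\in E}$ be finitely many tests with bases $P_e$. For $S\subseteq E$, let $W_S$ be a gap functional with base $\bigcup_{e\in S}P_e$. Suppose that for every convex piecewise affine $g$ and every $S\subseteq E$:*

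*(a) $W_{S'}(g)\le W_S(g)$ whenever $S'\subseteq S$;*

*(b) the sum of $\varphi_e(g)$ over those $e\in S$ which have $T_pg=0$ for some $p\in P_e$ is at most $W_S(g)$.*

*Then every $g\in\mathcal N_L$ satisfies $\sum_{e\in E}\varphi_e(g)\le L\,W_E(g)$.*

*Proof.* We prove $\sum_{e\in S}\varphi_e(g)\le L\,W_S(g)$ for all $S$, by induction on $L$. For $L=0$ both sides vanish. For $L\ge1$, both sides are additive in $g$ and $W_S\ge0$, so it suffices to treat $g=\max(h,0)$ with $h\in\mathcal N_{L-1}$.

Let $S'$ consist of the $e\in S$ not counted in (b). At their base points, $T_pg=T_ph$. Since $h\le g$, the gaps of $h$ based at these points are at most those of $g$. Hence $\varphi_e(g)\le\varphi_e(h)$ for $e\in S'$, and $W_{S'}(h)\le W_{S'}(g)\le W_S(g)$. By (b) and the induction hypothesis,

$$\sum_{e\in S}\varphi_e(g)\le W_S(g)+(L-1)W_{S'}(h)\le L\,W_S(g).\qquad\square$$

We apply the lemma to the maximum of two norms. Here $M$ pieces of one norm meet $M$ pieces of the other in $M^2$ creases, and each layer accounts for only $O(M)$ of them.

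**Theorem III.2.** *Let $N$ be a norm on $\mathbb R^d$ and let $f(x,y)=\max(N(x),N(y))$. Let $u_1,\dots,u_M$ satisfy $|u_i|=N(u_i)=1$, and let $\Pi_i$ be the orthogonal projection onto $u_i^\perp$. Suppose that $0<\rho\le1$, $0<t\le d^{-1/2}$, $0<\varepsilon\le t\rho/1000$, and*

$$|\Pi_iu_k|\ge\rho\quad(i\ne k),\qquad N(u_i+t\Pi_ir)\le1+\varepsilon\quad(r\in\{\pm1\}^d).$$

*Then $L(f,\varepsilon)\ge M/9$.*

*Proof.* Put $p_i=(u_i,0)$ and $q_j=(0,u_j)$. We define one test for each pair $(i,j)$. Write $p=p_i$ and $q=q_j$, and for convex piecewise affine $g$ let

$$A=T_pg-T_qg=G_q-G_p,\qquad A(x,y)=A(0)+\langle\alpha,x\rangle-\langle\beta,y\rangle.$$

Let $\Gamma=G_p+G_q$, so that $|A|\le\Gamma$. With $r$ uniform on $\{\pm1\}^d$, set

$$a=A(p)-A(q)=\langle\alpha,u_i\rangle+\langle\beta,u_j\rangle,$$

$$\Delta=\Gamma(0)+\Gamma(u_i,u_j)+\mathbb E\,\Gamma(u_i+t\Pi_ir,\,u_j)+\mathbb E\,\Gamma(u_i,\,u_j+t\Pi_jr).$$

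The test is $\varphi_{ij}=a-10\Delta/(t\rho)$. For each base point $z$ put $w_z=G_z(-z)$. Let $W_S=2\sum w_z$, summed over the distinct base points of the tests in $S$. Condition (a) is clear.

*Condition (b).* Evaluate $A$ at the points appearing in $\Delta$, and use Khintchine's inequality $\mathbb E|\langle v,r\rangle|\ge|v|/2$. This gives

$$|A(0)|\le\Delta,\qquad|\langle\alpha,u_i\rangle-\langle\beta,u_j\rangle|\le\Delta,\qquad|\Pi_i\alpha|\le2\Delta/t.\tag{2}$$

Since $A\le G_q$, we have $\langle\beta,u_j\rangle=A(-q)-A(0)\le w_q+\Delta$. So $a\le2w_q+3\Delta$, and therefore $\varphi_{ij}\le2w_q$.

If $\varphi_{ij}>0$, then (2) gives $2|\alpha|\ge a-\Delta>9\Delta/(t\rho)$, and hence $|\Pi_i\alpha|<\rho|\alpha|/2$. The sine of the angle is a metric on lines through the origin, so a given $\alpha$ satisfies this last inequality for at most one $i$.

Now fix $j$. The tests $(i,j)$ with $T_{p_i}g=0$ all have the same $A$, and so the same $\alpha$. At most one of them is positive, and its value is at most $2w_{q_j}$. Symmetrically, for fixed $i$, at most one test with $T_{q_j}g=0$ is positive, and its value is at most $2w_{p_i}$. Summing over the base points proves (b).

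*The tests on an approximation.* Take a network in $\mathcal N_L$ with error at most $\varepsilon$. Since $f$ is homogeneous, rescaling gives $g\in\mathcal N_L$ with $|g-f|\le2\varepsilon$ on $2B$.

For each point $z$ appearing in $\Delta$, both $z$ and $2p-z$ lie in $2B$, and the hypothesis on $N$ gives $f(z)+f(2p-z)-2f(p)\le2\varepsilon$. By (1), $G_p(z)\le10\varepsilon$. The same holds for $G_q(z)$, so $\Delta\le80\varepsilon$. Since $T_pg$ is affine and lies below $g$,

$$T_pg(q)\le g(p+q)+g(0)-g(p)\le6\varepsilon.$$

Thus $G_p(q)\ge1-8\varepsilon$, and by symmetry $a=G_q(p)+G_p(q)\ge2-16\varepsilon$. It follows that

$$\varphi_{ij}\ge2-16\varepsilon-800\varepsilon/(t\rho)\ge1.$$

Finally, $w_p=g(p)+g(-p)-2g(0)+2G_p(0)\le2+28\varepsilon$, and likewise for $w_q$. So $W_E\le9M$, and Lemma III.1 gives $M^2\le9LM$. □

The constants in this theorem do not depend on the dimension. We give two examples, both 1-Lipschitz.

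**Corollary III.3.** *Let $d\ge2$ and $f(x,y)=\max(|x|_1,|y|_1)/\sqrt d$. An ordinary ReLU network with two hidden layers and $4d+2$ nodes computes $f$, while for $0\le\varepsilon\le1/(1500d)$,*

$$2^d/18\le L(f,\varepsilon)\le2^d+1.$$

*Proof.* The norm $N=|\cdot|_1/\sqrt d$ is a sum of $2d$ ReLUs, and $f=ReLU(N(y))+ReLU(N(x)-N(y))$. This is the ordinary network. A convex network can compute $N(x)$ in one layer and then take the maximum with the $2^d$ linear pieces of $N(y)$, one at a time.

For the lower bound, we may take $\varepsilon=1/(1500d)$. Let the $u_i$ be the $2^{d-1}$ vectors in $\{\pm d^{-1/2}\}^d$ with positive first coordinate. For $i\ne k$ we have $|\Pi_iu_k|^2\ge1-(1-2/d)^2\ge2/d$, so we take $\rho=\sqrt{2/d}$. The entries of $\Pi_ir$ are at most $2$ in absolute value. With $t=1/(2\sqrt d)$, the point $u_i+t\Pi_ir$ therefore stays in the closed orthant of $u_i$, and its norm is $\langle u_i,u_i+t\Pi_ir\rangle=1$. Theorem III.2 applies. □

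For the second example, fix a unit vector $u$ and let $v$ be uniform on the unit sphere. For $0<\tau\le1$, integrating over the sine of the angle between them gives

$$V(\tau):=\Pr[1-\langle u,v\rangle^2\le\tau]=\tau^{(d-1)/2}\,\frac{\int_0^1s^{d-2}(1-\tau s^2)^{-1/2}\,ds}{\int_0^1s^{d-2}(1-s^2)^{-1/2}\,ds}.\tag{3}$$

The fraction is nondecreasing in $\tau$ and lies between $1/(2d)$ and $1$.

**Corollary III.4.** *Let $d\ge2$ and $f(x,y)=\max(|x|,|y|)$. For $0<\varepsilon\le10^{-6}/d$,*

$$L(f,\varepsilon)\ge\tfrac19\,(10^6d\varepsilon)^{-(d-1)/2}.$$

*Proof.* Take $t=\sqrt{\varepsilon/d}$ and $\rho=1000\sqrt{d\varepsilon}$. Choose a maximal family of unit vectors with $|\Pi_iu_k|\ge\rho$ for $i\ne k$. The sets $\{v:|\Pi_iv|<\rho\}$ cover the sphere, so $M\ge\rho^{-(d-1)}$ by (3). Since $|u_i+t\Pi_ir|^2\le1+\varepsilon$, Theorem III.2 applies. □

In fixed dimension, the lemma also applies to strongly convex functions. If $0\preceq\nabla^2f\preceq I$, then taking the maximum of the tangents at a $\sqrt\varepsilon$-net gives error $\varepsilon$ with $O(\varepsilon^{-d/2})$ layers of one node each. In the worst case, unlimited width lowers this exponent by at most $1/2$.

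**Theorem III.5.** *For each $d\ge2$ there is $c>0$ such that, for every $0<\varepsilon<c$, some $C^\infty$ function $f$ on $\mathbb R^d$ with $cI\preceq\nabla^2f\preceq I$ satisfies*

$$L(f,\varepsilon)\ge c\,\varepsilon^{-(d-1)/2}/\log^d(1/\varepsilon).$$

*Proof.* All constants in this proof depend only on $d$.

*A test for a corner.* Let $s_0,\dots,s_d$ be unit vectors forming a regular simplex centered at $0$, and let $\mu(z)=\max_k\langle s_k,z\rangle$. For $k\ne l$, let $F_{kl}$ be the $(d-1)$-dimensional set of $z\in B$ where both $k$ and $l$ attain this maximum. With $A_k=T_{s_k/2}\,g$, put

$$a=\frac1{d+1}\sum_k\langle\nabla A_k,s_k\rangle,\qquad\Delta=\sum_{k\ne l}\int_{F_{kl}}(g-A_k).$$

As $\sum_ks_k=0$, the number $a$ depends only on the differences of the $A_k$.

The quantity $\sum_{k<l}\int_{F_{kl}}|A_l-A_k|$ is at most $\Delta$, and it is a seminorm on tuples of affine functions. If it vanishes, then $A_l-A_k=a_{kl}\langle s_l-s_k,\cdot\rangle$ for some numbers $a_{kl}$. Adding these identities around any triangle of the simplex shows that its three coefficients agree. So all $a_{kl}$ are equal, and their value is $a$. In finite dimension, a linear map which vanishes on the kernel of a seminorm is bounded by a multiple of that seminorm. Hence

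$$|(A_l-A_k)(z)-a\langle s_l-s_k,z\rangle|\le C_0\Delta\,(1+|z|)\qquad(z\in\mathbb R^d).\tag{4}$$

Choose $\gamma\in(0,1)$ with $\max_l|\langle s_l-s_k,z\rangle|\ge2\gamma|z|$ for all $k$ and $z$. Let $\varphi=a-C_0\Delta/\gamma$. For $m$ in the lattice $\Lambda=(5/\gamma)\mathbb Z^d$, let $\varphi_m(g)=\varphi(g(m+\cdot))$.

We claim that two distinct positive tests $\varphi_m,\varphi_{m'}$ cannot have the same tangent at their $k$-th base points. If they did, then at $z=m'-m+s_k/2$ the first test would have $A_l(z)\le g(m+z)=A_k(z)$ for every $l$. By (4) and $C_0\Delta<\gamma a$,

$$\langle s_l-s_k,\,m'-m\rangle\le3+\gamma|m'-m|.$$

The same holds with $m$ and $m'$ exchanged. So $|m'-m|\le3/\gamma$, which is impossible for distinct points of $\Lambda$.

*A function with many corners.* The function $\mu$ is linear near each $s_k/2$. So if convex functions $g$ converge to $\mu$ uniformly on $B$, then $A_k\to\langle s_k,\cdot\rangle$ and $\varphi(g)\to1$. Fix $\eta>0$ such that $\varphi(g)\ge1/2$ whenever $g$ is within $2\eta$ on $B$ of $\mu$ plus an affine function. Define

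$$F_0(z)=\tfrac12|z|^2+\max_{m\in\Lambda}\big[\mu(z-m)-\tfrac12|z-m|^2\big].$$

This is a maximum of convex functions, and it differs from $|z|^2/2$ by a periodic function. On $m+B$ the bracket for $m$ is at least $-1/2$ and all others are at most $-4$. So on this ball $F_0$ equals $\mu(\cdot-m)$ plus an affine function.

Mollify $F_0$ slightly and add a small positive multiple of $|z|^2$. The result $F$ can be taken within $\eta$ of $\mu(\cdot-m)$ plus an affine function on every $m+B$. Its Hessian is periodic and positive definite, and so is at most $HI$ for some $H$.

Define $K$ by $\varepsilon=\eta/(HK^2)$, so that $K$ is large, and let $f(x)=F(Kx)/(HK^2)$. An approximation of $f$ in $\mathcal N_L$ with error at most $\varepsilon$ rescales to $\tilde g\in\mathcal N_L$ with $|\tilde g-F|\le\eta$ on $KB$. Let $E=\{m\in\Lambda:|m|\le K/\log K\}$. Then $\varphi_m(\tilde g)\ge1/2$ for all $m\in E$.

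*The functionals $W_S$.* For any convex piecewise affine $g$, let $w$ be the mean over $KB$ of the gap $G_0$ at the origin. As $G_0$ is convex and nonnegative, it is at most $2^dw$ on $KB/2$. Its subgradients on $KB/4$ therefore have length at most $C_1w/K$, where $C_1=2^{d+2}$. It follows that $\varphi_m(g)\le C_1w/K$ for $m\in E$.

Let $w_m$ be the mean over $KB$ of $G_p$, where $p=m+s_0/2$. Then $w_m=w+G_p(0)$ and $G_p(0)\le C_1w|p|/K$. So $w\le w_m\le(1+\theta)w$, where $\theta=2C_1/\log K$. Set $W_\emptyset=0$ and

$$W_S=\frac{(d+1)C_1}{K}\cdot\frac{b_{|S|}}{|S|}\sum_{m\in S}w_m,\qquad b_n=\prod_{j=1}^{n-1}\Big(1+\frac\theta j\Big).$$

Deleting one of $n\ge2$ elements of $S$ multiplies the average of the $w_m$ by at most $1+\theta/(n-1)$, which gives (a). By the claim, at most $d+1$ tests with a zero tangent are positive, which gives (b).

We have $b_{|E|}\le e^{\theta(1+\log|E|)}=O(1)$, and $\tilde g$ has $w\le HK^2/2+2\eta$. So $W_E(\tilde g)=O(K)$. Lemma III.1 gives $L=\Omega(|E|/K)=\Omega(K^{d-1}/\log^dK)$. □

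## IV. UPPER BOUNDS

Our first upper bound uses random sampling, as in [1]. Approximating $|y|$ by a single polytope would take $(\Theta(1)/\varepsilon)^{(d-1)/2}$ layers. By averaging over random polytopes, we replace $\varepsilon$ with $d\varepsilon$ and match Corollary III.4.

**Theorem IV.1.** *Let $d\ge2$ and $f(x,y)=\max(|x|,|y|)$. For every $\varepsilon>0$,*

$$L(f,\varepsilon)\le6d\Big(1+\frac{24}{d\varepsilon}\Big)^{(d-1)/2}.$$

*Consequently, there are absolute constants $c,C>0$ such that for $0<\varepsilon<1/d$,*

$$\Big(\frac c{d\varepsilon}\Big)^{(d-1)/2}\le L(f,\varepsilon)\le\Big(\frac C{d\varepsilon}\Big)^{(d-1)/2}.$$

*Proof.* Let $\beta=(d-1)/2$, let $1/\tau=1+24/(d\varepsilon)$, and let $k=\lceil1/V(\tau)\rceil$, so that $1\le kV(\tau)\le2$. Draw independent uniform unit vectors $v_1,\dots,v_k$ and set

$$\hat f(x,y)=\mathbb E\max\Big(|x|,\ \max_i\frac{|\langle v_i,y\rangle|}{\sqrt{1-\tau}}\Big).$$

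The norm $|x|$ is a positive multiple of $\mathbb E\,ReLU(\langle v_1,x\rangle)$. An expectation of uniformly bounded, uniformly Lipschitz functions on $B$ is a uniform limit of sample averages. So $\hat f$ is a uniform limit of members of $\mathcal N_{2k+1}$, and $2k+1\le6d\tau^{-\beta}$ by (3). It remains to show $\|\hat f-f\|\le\varepsilon/2$.

The two functions agree when $y=0$. For $y\ne0$ let $Y=\min_i(1-\langle v_i,y/|y|\rangle^2)$. The monotonicity in (3) gives

$$\Pr[Y\le s\tau]\le2s^\beta\quad(s\le1),\qquad\Pr[Y>s\tau]\le e^{-s^\beta}\quad(s\ge1).$$

Since $\beta\ge1/2$, we have $\int_1^\infty e^{-s^\beta}ds\le1/\beta$. Integrating both tails gives $\mathbb E|Y-\tau|\le3\tau/\beta\le12\tau/d$. Therefore

$$|\hat f(x,y)-f(x,y)|\le\mathbb E\left|\sqrt{\frac{1-Y}{1-\tau}}-1\right|\le\frac{12\tau}{d(1-\tau)}=\frac\varepsilon2.$$

The lower bound follows from Corollary III.4 when $\varepsilon\le10^{-6}/d$. In the remaining range it is enough that $L(f,\varepsilon)\ge1$, which holds because affine functions have error at least $1/2$. □

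Our second upper bound concerns smooth functions. For one layer with signed output weights, rates near $1/n^2$ are known under enough smoothness [13]. The difficulty here is to keep the weights nonnegative. We remove most of the function with a fixed smooth network, and absorb what is left into a quadratic. The latter device is familiar from the theory of zonoids [14, Section 3.5]. The matching lower bound is the piece counting argument of [1] along a line; see [15] for input convex networks and quadratic targets.

**Theorem IV.2.** *Let $f$ be $C^{3d+5}$ with positive definite Hessian on a neighborhood of $B\subset\mathbb R^d$. There are $L,c,C>0$, depending on $f$, such that for every $n\ge1$:*

*(i) every convex network with $n$ nodes, of any depth, has error at least $c/n^2$;*

*(ii) some convex network with at most $n$ nodes and at most $L$ layers has error at most $C/n^2$.*

*Proof.* (i) On a diameter of $B$, the input to each ReLU is convex, so the set where it is nonpositive is an interval. These intervals have at most $2n$ endpoints, and the network is affine between consecutive ones. It is therefore affine on a segment of length $2/(2n+1)$. The second difference of $f$ across this segment is $\Omega(1/n^2)$, and it is at most four times the error.

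(ii) Let $r=3d+5$. Choose $\kappa>0$ and a closed ball $B'$ centered at $0$, of radius in $(1,2)$, such that $F=f-\kappa|x|^2$ is convex and $C^r$ on a slightly larger ball. Near $B'$, $F$ is a uniform limit of finite maxima of affine functions, and so of *soft maxima* $\Psi=\eta\log\sum_je^{\ell_j/\eta}$ with $\ell_j$ affine.

We upgrade this to approximation in $C^r(B')$. For a narrow nonnegative mollifier $\chi$, the function $F*\chi$ is close to $F$ in this norm. With $\chi$ fixed, $\Psi*\chi$ is close to $F*\chi$ once $\Psi$ is uniformly close to $F$. As $\Psi$ is smooth, $\Psi*\chi$ is close to a Riemann sum $\Phi$, which is a finite nonnegative combination of translates of $\Psi$.

Multiply $F-\Phi$ by a fixed smooth cutoff, supported in $B'$ and equal to $1$ on $B$, and expand in a Fourier series. On $B$ we get

$$F-\Phi=\sum_{k\in\mathbb Z^d}c_k\cos(\langle k,x\rangle+\theta_k),\qquad0\le c_k\le\zeta(1+|k|)^{-r},$$

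where $\zeta$ is as small as we like. Fix $\Phi$ so that $\sum_kc_k|k|^2\le2\kappa$. With $\psi_k(s)=\cos(s+\theta_k)+s^2/2$, we have

$$f=\Phi+Q+\sum_kc_k\psi_k(\langle k,x\rangle),\qquad Q=\kappa|x|^2-\tfrac12\sum_kc_k\langle k,x\rangle^2.$$

We approximate each of the three terms within $O(1/m^2)$, using $O(m)$ nodes and a fixed depth.

The linear interpolant of a convex function of one variable is an affine function plus a nonnegative combination of ReLUs, one for each interior knot. The form $Q$ is positive semidefinite, so it is a sum of $d$ squares of linear functions, and we interpolate each square at $m$ equally spaced knots.

Each $\psi_k$ satisfies $0\le\psi_k''\le2$. For $k\ne0$, interpolate it on $[-|k|,|k|]$ with $m_k=\lfloor m(1+|k|)^{-d-1}\rfloor$ equally spaced interior knots. The terms with $k=0$ or $m_k=0$ sum to an affine function. This uses $O(m)$ nodes, and the error is at most

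$$\sum_k\frac{c_k|k|^2}{(m_k+1)^2}\le\frac\zeta{m^2}\sum_k(1+|k|)^{2d+4-r}=O(1/m^2).$$

Finally, a soft maximum is computed by the recursion $\Psi_1=\ell_1$, $\Psi_j=\ell_j+\sigma(\Psi_{j-1}-\ell_j)$, where $\sigma(s)=\eta\log(1+e^{s/\eta})$. Replace $\sigma$ by its interpolant with $m$ equal pieces on a fixed interval containing all of its arguments, extended as a constant to the left and linearly to the right. This interpolant is a constant plus a nonnegative combination of $m$ ReLUs. It is 1-Lipschitz, so the errors of the fixed number of steps add up to $O(1/m^2)$.

Taking $m$ proportional to $n$ proves (ii) for large $n$, and enlarging $C$ covers the rest. □

By Theorem III.5, when $d\ge2$ the depth in (ii) cannot be bounded in terms of the dimension and the condition number of the Hessian alone.

## V. CONCLUSIONS AND FUTURE WORK

We have shown that enforcing convexity through nonnegative weights can turn an ordinary network with $O(d)$ nodes into one with $\Omega(2^d)$ layers, at any width and with error of order $1/d$. Our upper and lower bounds match for the two maxima of norms in the stated ranges of error, and for the number of nodes needed by a fixed smooth strongly convex function.

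Three questions remain open here. First, the worst-case depth exponent for the functions of Theorem III.5 lies between $(d-1)/2$ and $d/2$, and we have not determined it. Second, our separation uses an error which shrinks with $d$. For Euclidean norms this is necessary, since Theorem IV.1 gives depth at most $6d\,e^{12/\varepsilon}$, but another Lipschitz function might give a separation at constant error. Third, our examples become easy once a node may take the maximum of two subnetworks, so lower bounds for such architectures will need different targets.
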